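# Constant-Factor Channel Assignment and Routing for Gateway Traffic in Mesh Networks with at Least Two Radios per Router

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Routers in a wireless mesh network can use several channels at once, but each radio stays on the channel assigned to it. We study the problem of choosing channels, routes and a schedule that carry the largest possible multiple of every router's demand to the gateways. The routers lie in the plane and have common transmission and interference ranges. Link rates are arbitrary. For $K$ channels and at least $I$ radios per router, Alicherry, Bhatia and Li gave an $O(K/I)$ approximation. We give a deterministic polynomial-time algorithm whose ratio is an absolute constant whenever $I\ge2$. The ratio is 47 for $I\ge3$ and less than $10^6$ for $I=2$. These guarantees hold even against an optimum whose radios may change channels in every slot. The second radio is necessary: with one radio per router, approximation within $K-\varepsilon$ is NP-hard for every fixed $K\ge2$.

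**Categories and Subject Descriptors:** C.2.1 [Network Architecture and Design]: Wireless communication

**General Terms:** Algorithms, Theory

**Keywords:** Static channel assignment, approximation algorithms, iterative rounding, mesh networks

## 1. INTRODUCTION

An infrastructure mesh network relays client traffic over several wireless hops to routers that have wired Internet access. Interference between nearby links limits its throughput, and spreading those links over orthogonal channels reduces the interference. However, a router usually has far fewer radios than there are channels, and retuning a radio for each packet is costly. A *static* assignment must therefore keep neighbors on common channels while still using the whole spectrum.

Alicherry, Bhatia and Li [1] formulated the joint problem of static channel assignment, routing and scheduling. Their main result (Theorem 2 of [1]) is that their RCL algorithm has approximation ratio $Kc(q)/I$. Here $K$ is the number of channels, $I$ is the smallest number of radios at a router, and $c(q)$ depends on the ratio $q$ of interference range to transmission range. They give $c(2)=8$. Later approximation schemes for one channel [16] allow $c(q)$ to be replaced by $1+\varepsilon$ (see Proposition 1). The remaining factor $K/I$ is what one loses by ignoring all but $I$ channels. To our knowledge, no published algorithm for this problem has a ratio independent of $K/I$.

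We remove this factor when every router has at least two radios. In the model of [1], we prove the following.

- If $I\ge3$, the problem has a 47-approximation for all $K$ and all $q\ge1$. For $q\ge2$ the ratio is 31.
- If $I=2$, it has an 845,000-approximation for all $K$ and all $q\ge1$. This constant is not optimized, and it improves on $K/I$ only asymptotically.
- Both bounds hold relative to the best solution with per-slot channel switching. For gateway traffic and $I\ge2$, switching can thus gain only a constant factor.
- If $I=1$, ratio $K-\varepsilon$ is NP-hard for every fixed $K\ge2$ and $0<\varepsilon\le1$. This matches the upper bound $K+\varepsilon$.
- For each fixed $I\ge2$, with $K$ part of the input, there is no polynomial-time approximation scheme unless P = NP.

RCL fixes the total flow on each link and then looks for channels. We first reroute the flow so that it uses very few links. Those links can then be collected into small bundles, and each bundle can be put on *any* channel without exceeding the number of radios at any router.

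Section 2 gives the model and Section 3 outlines the algorithm. Sections 4, 5 and 6 describe scheduling, routing and bundling. Section 7 proves the approximation bounds and Section 8 proves the lower bounds. Related work and open questions appear in Sections 9 and 10.

## 2. SYSTEM MODEL AND ASSUMPTIONS

### 2.1 System Architecture

The routers, or nodes, form a finite set $V$ of points in the plane. Some of them are gateways, which have unlimited wired capacity. There are $K$ channels. Node $v$ has $I(v)$ radios, where $1\le I(v)\le K$, and we put $I=\min_v I(v)$. Node $v$ has a demand $l(v)\ge0$, which may be split among any paths to any gateways. We assume that some non-gateway has positive demand.

### 2.2 Wireless Transmission and Interference Model

The link set $E$ consists of the ordered pairs of distinct nodes at distance at most $R_T$. Link $e$ has rate $c(e)>0$ on each channel. Rates need not be symmetric or depend on distance. The interference range is $R_I=qR_T$, where $q\ge1$. Two links *interfere* if an end of one is within distance $R_I$ of an end of the other.

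### 2.3 Assumptions on Scheduling

Each node $v$ receives a fixed set $F(v)$ of at most $I(v)$ channels. Link $(u,v)$ may be active on any channels in $F(u)\cap F(v)$, including several at once. Interfering links may not be active on the same channel at the same time.

Schedules are periodic. We describe them by subintervals of the period with rational endpoints, so a common denominator converts them to slots. Numerical data are rational. Polynomial time means polynomial in $K$ and the input length.

## 3. PROBLEM FORMULATION AND ALGORITHM OVERVIEW

The *airtime* $x(e)$ of a link is the fraction of time it is active, summed over all channels. For any vector $x$ on the links, define the *load* and the *net outflow* of a node by
$$x(v)=\sum_{e\text{ incident with }v}x(e),\qquad b_x(v)=\sum_{e\text{ leaving }v}c(e)x(e)-\sum_{e\text{ entering }v}c(e)x(e).$$
A schedule with airtimes $x$ has *throughput* $\lambda$ if
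$$b_x(v)=\lambda l(v)\ \text{ at non-gateways},\qquad b_x(v)\le\lambda l(v)\ \text{ at gateways}.\tag{1}$$

We seek a channel assignment and a schedule of maximum throughput, and we call this maximum $\mathrm{OPT}$. Let $\mathrm{OPT}_{\rm sw}\ge\mathrm{OPT}$ be the maximum when the sets $F(v)$ may change in every slot. An algorithm has ratio $\rho$ if its throughput is always at least $\mathrm{OPT}/\rho$.

Our algorithm, RBS, has three steps.

1. **Route.** Solve a linear program whose value $\lambda^*$ is at least $\mathrm{OPT}_{\rm sw}$.
2. **Bundle.** Reroute the flow without changing any net outflow. Divide the result into bundles of bounded airtime, at most $I(v)$ of which touch node $v$.
3. **Schedule.** Give each bundle one channel and schedule its links greedily.

We begin with the last step, since it determines what the other two must provide.

## 4. INTERFERENCE FREE LINK SCHEDULING

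A *bundle* is a set of links, each with a prescribed positive airtime. A link may occur in several bundles. A bundle *touches* the ends of its links. Let $N(B)$ be the set of links having an end within distance $R_I$ of a node touched by $B$.

**LEMMA 1.** *Suppose we are given bundles whose airtimes add up to a vector $y$, and that*

- *(B1) each node $v$ is touched by at most $I(v)$ bundles;*
- *(B2) each bundle has total airtime at most $\beta$;*
- *(B3) $\sum_{e\in N(B)}y(e)\le\alpha K$ for each bundle $B$.*

*Then a static assignment and a feasible schedule with airtimes $y/(\alpha+\beta)$ can be found in polynomial time.*

PROOF. Use a period of length $\alpha+\beta$ and process the bundles in any order. When $B$ is reached, (B3) gives a channel on which the links of $N(B)$ have so far been scheduled for total time at most $\alpha$. On that channel, a set of times of length at least $\beta$ is free of all these links. Schedule the links of $B$ one after another in the earliest free times, interrupting them where necessary. They fit by (B2), and no conflict is created.

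Let $F(v)$ consist of the channels of the bundles touching $v$. By (B1), $|F(v)|\le I(v)$. Each occurrence of a link creates at most one new interval endpoint, so the schedule has polynomial size. □

## 5. ROUTING

Let $D(v)$ be the set of nodes within distance $R$ of $v$. The radius $R$ and an integer $h$ are chosen as follows.

| Case | $R$ | Bound on $R/R_I$ | $h$ |
|---|---|---|---|
| $I\ge3,\ q\ge2$ | $R_I+R_T$ | $3/2$ | 13 |
| $I\ge3,\ q<2$ | $R_I+R_T$ | $2$ | 21 |
| $I=2$ | $R_I+3R_T$ | $4$ | 71 |

The routing LP maximizes $\lambda$ over $x\ge0$, subject to (1) and
$$x(v)\le I(v)\qquad(v\in V),\tag{2}$$
$$\sum_{u\in D(v)}x(u)\le2hK\qquad(v\in V).\tag{3}$$

**LEMMA 2.** *The value $\lambda^*$ of the LP is at least $\mathrm{OPT}_{\rm sw}$.*

PROOF. Consider one slot of a feasible schedule. Links at $v$ interfere with one another, so $v$ takes part in at most $I(v)$ transmissions. Averaging over slots gives (2).

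For (3) we use Oler's inequality [11]: a compact convex plane set of area $A$ and perimeter $P$ contains at most $2A/\sqrt3+P/2+1$ points with mutual distances at least 1. For disks of radius $3/2$, $2$ and $4$, this bound is below $14$, $22$ and $72$ respectively.

Fix a slot and a channel. From each active link that has an end in $D(v)$, choose one such end. The chosen points are more than $R_I$ apart, so there are at most $h$ of these links. Each has at most two ends in $D(v)$. Summing over channels and averaging over slots gives (3). □

From now on $x$ is an optimal LP solution. If two opposite links both carry flow, we subtract the smaller flow from both. This preserves net outflows and increases no load. The links with positive airtime then form a simple graph when directions are ignored.

## 6. A CHANNEL ASSIGNMENT ALGORITHM

This section decides which links will share a channel, that is, it forms the bundles. Lemma 1 then chooses the channels.

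### 6.1 Splitting the Nodes

As in [1], we first split nodes that have many radios. Let $k=3$ if $I\ge3$, and let $k=2$ if $I=2$. Replace node $v$ by $n_v=\lfloor I(v)/k\rfloor$ copies at the same position. Replace each link $e=(u,v)$ with $x(e)>0$ by $n_un_v$ links, one from each copy of $u$ to each copy of $v$. Each has rate $c(e)$ and airtime $x(e)/(n_un_v)$.

Discard isolated nodes and call the resulting simple graph $G'$. We keep the name $x$ for its airtimes. Since $I(v)\le kn_v+k-1$, constraint (2) gives
$$0<x(u)\le2k-1\quad\text{for every node }u\text{ of }G'.\tag{4}$$

We will find a vector $y\ge0$ on $G'$ with $b_y=b_x$, and partition its support into bundles so that at most $k$ bundles touch each copy. Merging the copies then restores (1) with $\lambda=\lambda^*$. It also gives (B1), because $kn_v\le I(v)$.

### 6.2 Three or More Radios

**ALGORITHM 1.** *Bundling for $k=3$*

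1. Find a vertex $y$ of the polytope of vectors $y\ge0$ on $G'$ satisfying $b_y(v)=b_x(v)$ and $y(v)=x(v)$ at every node.
2. For each link with $y(e)>0$, make one of its ends its *owner*, so that no node owns more than two links.
3. For each node $v$, form the bundle $B_v$ of those links at $v$ that are owned by their other end.

### 6.3 Two Radios

Algorithm 1 keeps two equations per node, and as a result a node may own two links. With two radios we can afford only about one. We gain freedom by letting neighboring nodes share one load equation. The sharing must change as links disappear, and load could then drift from group to group and accumulate. We prevent this with node weights $w(v)$, each of which changes only a bounded number of times.

The algorithm maintains a vector $y$ and a shrinking *live* subgraph $H$ of $G'$. Only the airtimes of live links change. Degrees and neighbors refer to $H$, ignoring directions. A node is

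- *active* if its degree is at least 3;
- *small* if its degree is between 3 and 7;
- *needy* if its degree is 3 and it has a small neighbor.

We also maintain a set $S$ of links between small nodes. The *groups* are the connected components, including singletons, of the graph formed by the active nodes and $S$.

To *prune* $S$ is to repeat the following as long as possible: delete from $S$ a link neither of whose ends is a needy node of $S$-degree one. Pruning never deletes the last $S$-link of a needy node. After pruning, every link of $S$ has a needy end of $S$-degree one. Hence every group is a star, and in a group of three or more nodes every leaf is needy.

**ALGORITHM 2.** *Bundling for $k=2$*

Set $H=G'$, $y=x$, $S=\emptyset$, and $w(v)=x(v)$ for every node. Repeat the following round.

1. **Peel.** While $H$ has a connected set $Q$ of one, two or three nodes, each with at most one neighbor outside $Q$, record $Q$ as a *cluster* and remove it from $H$. The links at $Q$ keep their current airtimes. If $H$ is now empty, stop.
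2. **Clean.** Delete from $S$ each link that is no longer live or has an inactive end. Prune $S$.
3. **Join.** While some needy node $v$ has no $S$-link, do the following.
   - Add to $S$ the link between $v$ and a small neighbor $u$, and prune $S$. We say that $v$ *joins through* $u$.
   - Multiply $w(v)$ by $26$.
   - Multiply the weight of every other node in the group now containing $v$ by $26/25$.
4. **Shift.** Find a nonzero vector $z$, supported on the live links, such that
$$b_z(v)=0\ \text{ for each node }v\text{ of }H,\qquad\sum_{v\in T}\frac{z(v)}{w(v)}=0\ \text{ for each group }T.\tag{5}$$
   Negate $z$ if it has no negative entry. Replace $y$ by $y+tz$ for the largest $t$ that keeps it nonnegative. Remove from $H$ the links whose airtime is now zero.

On termination, form a bundle $B_Q$ for each cluster $Q$. It consists of the links with positive airtime that lie within $Q$ or connect $Q$ to a cluster removed *earlier*.

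## 7. ALGORITHM ANALYSIS

**LEMMA 3.** *If $I\ge3$, Algorithm 1 runs in polynomial time, and its bundles satisfy (B1)–(B3) with $\alpha=2h$ and $\beta=5$.*

PROOF. The polytope is bounded and contains $x$, so a vertex $y$ can be found in polynomial time. The columns of the equation matrix that belong to the support of $y$ are linearly independent. There are two rows per node, and the column of a link is zero outside the rows of its ends. Thus any $s$ links of the support have at least $s/2$ ends in total. By Hall's theorem, applied with two places per node, the required owners exist. Bipartite matching finds them.

Each link of the support lies in exactly one bundle. A copy $v$ is touched only by $B_v$ and by the bundles of the at most two links that it owns. This gives (B1). The airtime of $B_v$ is at most $y(v)=x(v)\le5$, which gives (B2).

Every node touched by $B_v$ is within $R_T$ of $v$. So, after the copies are merged, every link of $N(B_v)$ has an end in $D(v)$. The total airtime of these links is at most
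$$\sum_{u\in D(v)}y(u)=\sum_{u\in D(v)}x(u)\le2hK.\qquad\square$$

We turn to Algorithm 2. The degree of a node *in a round* means its degree after that round's Peel step. Removed nodes have degree zero. Degrees never increase. After Peel, the graph $H$ has three properties.

- (P1) Every node has degree at least 2.
- (P2) No two nodes of degree 2 are adjacent.
- (P3) A node of degree 3 has at most one neighbor of degree 2.

Indeed, a violation would give a removable cluster of one, two or three nodes respectively.

**LEMMA 4.** *System (5) has a nonzero solution whenever Shift is reached.*

PROOF. Let $H$ have $n$ nodes and $m$ links. Give a node of degree $d$ exactly $d/2-1$ tokens. These amounts are nonnegative by (P1), and they total $m-n$.

Each node of degree $d\ge8$ passes $1/4$ of a token to each neighbor of degree 3. It retains at least $d/4-1\ge1$. Now every active node has at least $1/2$ of a token, and every node of degree at least 4 has at least one.

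Thus every group has at least one token, except possibly a singleton $\{v\}$ of degree 3. Since Join has finished, such a node $v$ is not needy. By (P3) it has two active neighbors. Neither is small, so both have degree at least 8. Hence $v$ also has at least one token.

There are therefore at most $m-n$ groups. The $n$ equations $b_z(v)=0$ sum to zero, so they have rank at most $n-1$. System (5) thus has rank at most $m-1$ in $m$ unknowns. □

Put $C=5000$.

**LEMMA 5.** *Throughout Algorithm 2, $w(a)\le Cx(a)$ for every node $a$.*

PROOF. We first show that a node $v$ joins at most twice. It joins only in rounds in which it has degree 3. These rounds are consecutive, and $v$ has the same three live links in all of them.

Whenever pruning takes place, both ends of every $S$-link are small. So if $v$ has an $S$-link at such a moment in one of these rounds, it is needy, and pruning leaves it an $S$-link. Between two joins, $v$ must therefore lose its last $S$-link because the other end becomes inactive. Inactive nodes stay inactive, and by (P3) at most one neighbor of $v$ is inactive in the last of these rounds. Such a loss thus happens at most once, and $v$ joins at most twice.

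Next we count the joins that multiply $w(a)$ by $26/25$. Since $H$ only shrinks, a node has at most seven distinct neighbors over all the rounds in which it is small. Suppose that $v\ne a$ joins through $u$, and that the resulting group contains $a$.

- If $a=u$, there are at most seven possibilities for $v$. This case accounts for at most 14 joins.
- If $a\ne u$, the group is a star on at least three nodes in which $v$ is a leaf. Its center is $u$, and $a$ is a needy leaf. In particular $a$ has degree 3, so there are at most three possibilities for $u$ over the whole run. For each $u$ there are at most six possibilities for $v$. This case accounts for at most $3\cdot6\cdot2=36$ joins.

Consequently
$$w(a)\le26^2\,(26/25)^{50}\,x(a)<676\,e^2\,x(a)<5000\,x(a).\qquad\square$$

**LEMMA 6.** *If $v$ is active in a round, then $y(v)\le Cx(v)$ at the end of that round.*

PROOF. We claim that, from the first Clean step on, every group $T$ satisfies
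$$\sum_{v\in T}\frac{y(v)}{w(v)}\le1.\tag{6}$$
Initially the groups are singletons and equality holds. After a later Peel and Clean, each group is a subset of a group of the previous round, so (6) persists.

Suppose $v$ joins through $u$. Before the join, $\{v\}$ was a group, and all other members of its new group belonged to the group of $u$. After the weights change, the sum for the new group is at most $1/26+25/26=1$. Every other group is a subset of a former group and has unchanged weights.

Shift preserves the sums by (5). This proves (6), and so $y(v)\le w(v)\le Cx(v)$. □

**LEMMA 7.** *For the final vector $y$, each link can be charged to one of its ends so that the airtime charged to $v$ is at most $Cx(v)$. Moreover, $y(v)\le9C$ for every node of $G'$.*

PROOF. Let $\tau(v)$ be the last round in which $v$ is active, or 0 if there is none. Write $y^r$ for the vector after round $r$, with $y^0=x$. By Lemma 6,
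$$y^{\tau(v)}(v)\le Cx(v).$$

Charge each link to an end with the larger value of $\tau$. By (P1) and (P2), a link that changes in some round has an end that is active in that round. So a link charged to $v$ never changes after round $\tau(v)$. This proves the first claim. By (4), it also shows that every link has final airtime at most $3C$.

A link at $v$ that changes after round $\tau(v)$ must survive the Peel step of round $\tau(v)+1$. There are at most two such links, because $v$ is then inactive. The other links at $v$ have total airtime at most $Cx(v)\le3C$. Hence $y(v)\le3C+2\cdot3C$. □

**LEMMA 8.** *If $I=2$, Algorithm 2 runs in polynomial time and preserves net outflows. Its bundles satisfy (B1)–(B3) with $\alpha=142C$ and $\beta=27C$.*

PROOF. Net outflows are preserved by (5). Each Shift removes a link, so the number of rounds is polynomial.

Each weight is its initial value times at most 52 factors equal to $26$ or $26/25$. The coefficients of (5) therefore have polynomial length, and $z$ can be chosen integral and of polynomial length. A Shift multiplies a common denominator of $y$ by $|z(e)|$, where $e$ is a link that reaches zero. Thus all numbers keep polynomial length.

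Each link of the final support lies in exactly one bundle. Let $v$ belong to cluster $Q$. A link of the support at $v$ that is not in $B_Q$ leads to a cluster removed later. Such a link was live when $Q$ was removed, so there is at most one. Hence at most two bundles touch each copy, which gives (B1).

Every link of $B_Q$ has an end in $Q$, and $|Q|\le3$. By Lemma 7 the airtime of $B_Q$ is at most $27C$, which gives (B2).

Some node $v\in Q$ is adjacent to all other nodes of $Q$. Every node touched by $B_Q$ is then within $2R_T$ of $v$. So *both* ends of each link of $N(B_Q)$ are within $R_I+3R_T$ of $v$. All airtime on these links is therefore charged to copies of nodes in $D(v)$. By Lemma 7 and (3), it is at most $C\cdot2hK=142CK$. □

**THEOREM 1.** *In the model of Section 2, suppose that every node has at least two radios. RBS computes in deterministic polynomial time a static channel assignment, a routing and an interference free schedule of throughput at least $\mathrm{OPT}_{\rm sw}/\rho\ge\mathrm{OPT}/\rho$, where*
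$$\rho=\begin{cases}31&\text{if }I\ge3\text{ and }q\ge2,\\ 47&\text{if }I\ge3\text{ and }1\le q<2,\\ 845{,}000&\text{if }I=2.\end{cases}$$

PROOF. After the copies are merged, $y$ has the same net outflows as the LP solution, so it satisfies (1) with $\lambda=\lambda^*$. Lemma 1 gives throughput $\lambda^*/(\alpha+\beta)$. By Lemmas 3 and 8, $\alpha+\beta$ equals $2h+5$ if $I\ge3$, and $169C$ if $I=2$. Lemma 2 completes the proof. □

For comparison, we record what single-channel methods give. The argument is the shifting technique of [5], which Wan [16] applied to single-channel throughput. It is not new.

**PROPOSITION 1.** *For every fixed $\varepsilon>0$, ratio $(1+\varepsilon)K/I$ is achievable in polynomial time for all $I\ge1$.*

PROOF. Let $\lambda_1$ be the optimum with one channel. Running the schedules of the $K$ channels one after another shows that $\mathrm{OPT}\le K\lambda_1$. Copying a single-channel schedule onto channels $1,\dots,I$ multiplies its throughput by $I$. It thus suffices to approximate $\lambda_1$.

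Fix an integer $t\ge3$. For $s=0,\dots,t-1$, take the grid of half-open squares of side $3tR_I$ with a corner at $(3sR_I,3sR_I)$. A square *keeps* the links whose tails lie in it at distance at least $3R_I$ from its left and bottom sides. Links kept by different squares of one grid do not interfere. Each link is kept in at least $t-2$ grids.

A non-interfering set of links kept by one square has size $O(t^2)$, so all such sets can be listed. Give each grid $1/t$ of the period. An LP then optimizes how each square divides this time among its sets. Restricting an optimal schedule to each grid shows that the LP has value at least $(1-2/t)\lambda_1$. Take $t$ large. □

Running both algorithms gives ratio $\min\{\rho,(1+\varepsilon)K/I\}$ whenever $I\ge2$.

## 8. LIMITS OF APPROXIMATION

In both reductions all nodes are within $R_T$ of each other, and rates are symmetric. Any two links interfere, so each channel offers total airtime 1.

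### 8.1 One Radio

**THEOREM 2.** *Fix $K\ge2$ and $0<\varepsilon\le1$. When every node has one radio, approximation within $K-\varepsilon$ is NP-hard.*

PROOF. Take a CNF formula with $m$ clauses and $p$ variables. By adding clauses $X\vee\neg X$, we may assume that every literal occurs. A gadget has nodes $a_0,\dots,a_m$, nodes $g_0,\dots,g_p$, a *light source*, and one node for each occurrence of a literal.

- Each occurrence in clause $j$ is joined to $a_{j-1}$ and $a_j$ by *fast* links of rate $M^3$.
- Two paths of links of rate $M$ join $g_{i-1}$ to $g_i$. The inner nodes of one are the occurrences of $X_i$, and those of the other are the occurrences of $\neg X_i$.
- The light source has demand 1 and is joined to $g_0$ at rate 1. Node $g_p$ is a gateway.

Chain $K$ gadgets by identifying $a_m$ of each with $a_0$ of the next. The first $a_0$ is a *heavy source* with demand $M^2$, and the last $a_m$ is a gateway. All other demands are zero, and all other rates are $1/M$. If there are $N$ nodes, take $M=\lceil KN/\varepsilon\rceil$.

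*Suppose the formula is satisfiable.* Route the heavy demand through one true occurrence in each clause of each gadget. Route each light demand along the paths of the false literals. These $K+1$ paths are node-disjoint. Put the $i$th light path on channel $i$ and the heavy path on channel 1.

At throughput 1, the first link of a light path needs airtime 1, and every other used link needs airtime $1/M$. Hence
$$\mathrm{OPT}\ge\frac1{1+N/M}>\frac{K-\varepsilon}{K}.$$

*Suppose some solution has throughput $\lambda>1/K$.* We show that the formula is satisfiable. Let $U$ be the set of nodes reachable from the heavy source by fast links, using only nodes on its channel. Flow leaving $U$ uses that one channel and links of rate at most $M$. If $U$ contained no gateway, we would have $\lambda M^2\le M$, which is false.

So some path $P$ of fast links, with all its nodes on one channel, leads from the heavy source to the last $a_m$. It contains every $a$-node and one occurrence from each clause of each gadget. Similarly, each light source has a single-channel path to a gateway over links of rate at least 1, since otherwise $\lambda\le1/M$.

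Each light source needs airtime at least $\lambda$ on its outgoing links. Since $K\lambda>1$, they do not all use the channel of $P$. Some light path is therefore disjoint from $P$. It contains no $a$-node, so it uses no fast link. It thus runs from $g_0$ to $g_p$ in its own gadget and traverses one whole literal path for each variable. Set those literals false. The occurrences on $P$ in this gadget are then all true, and the formula is satisfied.

An algorithm of ratio $K-\varepsilon$ therefore returns throughput above $1/K$ exactly when the formula is satisfiable. □

By Proposition 1, the threshold $K$ is exact.

### 8.2 Several Radios

**THEOREM 3.** *Fix $I\ge2$. When every node has $I$ radios and $K$ is part of the input, approximation within $1+1/(100I^2)$ is NP-hard.*

PROOF. Satisfiability is NP-hard when clauses have at most three literals and each variable occurs at most three times [14]. After pure literals are eliminated, each literal occurs at most twice.

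Create one gateway for each literal, with *spare capacity* $1/8$. Create $I-1$ private gateways for each variable, each with spare capacity $1/4$. Let $K$ be $I$ times the number of gateways. There are three kinds of sources, attached by links of rate 1.

- Each gateway has its own *background source*, whose demand is $I$ minus the spare capacity.
- Each variable has a source of demand $(I-1)/4+1/8$, joined to its private gateways and its two literal gateways.
- Each clause has a source of demand $1/16$, joined to the gateways of its literals.

Put $\theta=1/(1000I)$. All other links have rate $\theta/(2K)$.

*Suppose the formula is satisfiable.* Give the gateways disjoint sets of $I$ channels. Each variable source sends $1/4$ to each private gateway and $1/8$ to the gateway of its false literal. Each clause source sends its demand to the gateway of a true literal. This traffic fits within the spare capacities, and we put it on the first channel of each gateway. The background sources use the remaining time. The throughput is 1.

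*Suppose some solution has $1/\lambda\le1+1/(100I^2)$.* Divide all flows by $\lambda$. The links of rate $\theta/(2K)$ then carry at most $\theta$ in total. So each source sends at least its demand minus $\theta$ directly to its gateways. A gateway receives at most $I/\lambda$ over links of rate 1. Variable and clause sources therefore send it, over these links, at most its spare capacity plus
$$\delta=\frac1{100I}+\theta=\frac{0.011}{I}.$$

No two gateways share a channel. Otherwise they would together receive at most $(2I-1)/\lambda$, which is less than the $2I-1/2-2\theta$ sent by their background sources. Each variable source thus reaches at most $I$ gateways.

A variable source that reached both of its literal gateways could deliver at most $(I-1)/4+I\delta$ to its gateways, which is too little. So it reaches at most one. Its private gateways take at most $(I-1)(1/4+\delta)$. It therefore reaches exactly one literal gateway and sends it at least $1/8-\theta-(I-1)\delta$. Set that literal false.

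Clause sources send at most $I\delta+\theta\le0.012$ to the gateway of a false literal. Since $3\cdot0.012<1/16-\theta$, every clause contains a true literal. An algorithm of the stated ratio therefore decides satisfiability. □

## 9. RELATED WORK

The closest work is that of Alicherry, Bhatia and Li [1]. We take from it the model, the radio constraint (2) and the splitting of nodes. Bounding local airtime by a packing argument and then scheduling greedily follows [1] and Kumar et al. [7]. Wan [16] gave approximation schemes for a single channel. Kodialam and Nandagopal [6] and Lin and Rasool [10] study multi-channel throughput with radios that can switch channels, and their schedules for that setting need not be realizable by a static assignment.

Among static schemes, Raniwala and Chiueh [12] give a heuristic that builds routing trees and separates the radios facing a parent from those facing children. Our owned links play a similar role. Urgaonkar et al. [15] obtain scaling laws for static assignments in single-rate networks where all nodes hear each other and destinations are random. Larjomaa and Popa [8] color the edges of a fixed graph with few colors at each vertex and small color classes. Their problem resembles bundling without the freedom to reroute.

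Our rounding builds on standard tools. Matching the support of a basic solution to its constraints goes back to Lenstra, Shmoys and Tardos [9]. Moving in the null space of a shrinking system is the method of Beck and Fiala [2]. The output of Algorithm 2 has a shape like the decompositions into pseudoforests and small components studied by Grout and Moore [3], although we do not use their theorem. The ingredient that we believe to be new is the weighted merging of load equations, with boundedly many changes at each node.

The gadget in Theorem 2 is an instance of the disjoint paths problem with two capacity classes, whose hardness is due to Guruswami et al. [4]. Shepherd and Vetta [13] combine many such gadgets to prove hardness for single-sink unsplittable and confluent flows. Our chain of gadgets adapts that idea.

## 10. CONCLUSION AND FUTURE WORK

For gateway traffic in the model of [1], the loss proportional to the number of channels is unavoidable with one radio per router, unless P = NP. It disappears once every router has a second radio.

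The constants remain far from the lower bound of Theorem 3. In particular, we would like a two-radio ratio comparable to the three-radio ratio. We also leave open whether the best ratio tends to 1 as $I$ grows, uniformly in $K$.
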